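# NECESSARY AND SUFFICIENT CONDITIONS FOR SANOV'S THEOREM IN TOPOLOGIES GENERATED BY SYMMETRIC STATISTICS

Claude

*Autonomous unpublished manuscript*

We determine which symmetric statistics of an i.i.d. sample, with values in an arbitrary metric space, can be adjoined to the empirical probability measure so that Sanov's theorem holds with compact level sets. Apart from measurability, nothing is assumed about the form of the statistic. Three conditions are necessary and sufficient: two weak laws of large numbers and a superexponential robustness estimate. For quasi-convex statistics robustness implies the other two conditions. For nondecreasing subadditive statistics it reduces to the finiteness of all exponential moments at a single observation.

## 1. Introduction.

Consider independent observations $X_1,X_2,\dots$ with common distribution $P$ on a measurable space $(S,\mathfrak B)$. We write $\Lambda$ for the set of probability measures (pms) on $\mathfrak B$, $\tau$ for the topology of setwise convergence on $\Lambda$, and $\hat P_n$ for the empirical pm of $X^n=(X_1,\dots,X_n)$. Put $K(Q,P)=\int\log(dQ/dP)\,dQ$ if $Q\ll P$ and $K(Q,P)=\infty$ otherwise. Let $K(\Omega,P)$ be the infimum over $Q\in\Omega$, and let

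$$\Gamma=\{Q:K(Q,P)<\infty\},\qquad \Gamma_c=\{Q:K(Q,P)\le c\},\quad 0\le c<\infty.$$

Groeneboom, Oosterhoff and Ruymgaart (1979, Lemmas 2.3, 2.4, 3.1 and Theorem 3.1) obtained the following form of Sanov's theorem.

*The sets $\Gamma_c$ are $\tau$-compact, and for $\Omega\subset\Lambda$*

$$-K(\operatorname{int}_\tau\Omega,P)\le\liminf n^{-1}\log\Pr\{\hat P_n\in\Omega\}\le\limsup n^{-1}\log\Pr\{\hat P_n\in\Omega\}\le-K(\operatorname{cl}_\tau\Omega,P).\tag{1.1}$$

*In particular, the limit exists and equals $-K(\Omega,P)$ if the outer terms agree.*

They took $S$ to be a Hausdorff space, but the topology of $S$ plays no part; see de Acosta (1994). For nonmeasurable events, upper estimates will always refer to outer probability and lower estimates to inner probability.

The theorem becomes stronger when $\tau$ is refined, and several refinements are known.

- Wu (1994) treated uniform convergence over a uniformly bounded class of functions. His criterion is total boundedness in $L^2(P)$ together with the uniform law of large numbers. For unbounded classes see also Arcones (2003).
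- Schied (1998) showed that integrals of unbounded functions require all exponential moments.
- Eichelsbacher and Schmock (2002) allowed Banach space valued kernels of several variables having all exponential moments.
- Wang, Wang and Wu (2010) found the exact moment condition for the Wasserstein metrics.

Each of these results uses a linear, polynomial or transport structure. Here we give a criterion that needs no structure.

A *sample* is a nonempty finite sequence $x$ in $S$. Its size is $|x|$ and its empirical pm is $\hat P_x$. A *subsample* is obtained by deleting some terms, possibly none; order is ignored. A *statistic* is a permutation invariant map $T$ from samples into a metric space $(M,d)$ such that $x\mapsto d(T(x),u)$, $u\in M$, and $(x,y)\mapsto d(T(x),T(y))$ are measurable for fixed sample sizes. Put $T_n=T(X^n)$.

For a map $\Phi:\Gamma\to M$ and a set $\Omega\subset\Lambda\times M$ define

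$$G_c=\{(Q,\Phi(Q)):Q\in\Gamma_c\},\qquad I(\Omega)=\inf\{K(Q,P):Q\in\Gamma,\ (Q,\Phi(Q))\in\Omega\}.$$

We call $(T,\Phi)$ *admissible* if, in the product of $\tau$ and the metric topology, each $G_c$ is compact and each $\Omega$ satisfies

$$-I(\operatorname{int}\Omega)\le\liminf n^{-1}\log\Pr\{(\hat P_n,T_n)\in\Omega\}\le\limsup n^{-1}\log\Pr\{(\hat P_n,T_n)\in\Omega\}\le-I(\operatorname{cl}\Omega).\tag{1.2}$$

Suppose $T_n=F(\hat P_n)$ and $\Phi=F|_\Gamma$ for a functional $F$ on $\Lambda$. Then admissibility says that the theorem quoted above survives when $\tau$ is refined so as to make $F$ continuous. Our main result (Theorem 3.1) is the following.

*The pair $(T,\Phi)$ is admissible iff the following three conditions hold.*

**(C)** *For each $Q\in\Gamma$, $T_n\to\Phi(Q)$ in probability when the observations have distribution $Q$.*

**(S)** *For all $\eta>0$ and $\gamma\in(0,1)$ there is a finite measurable partition of $S$ with this property: with probability tending to one, $d(T(y),T(z))\le\eta$ for all subsamples $y,z$ of $X^n$ that have size at least $\gamma n$ and identical cell counts.*

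**(R)** *For all $\eta,\lambda>0$ there is an $\varepsilon>0$ such that $\Pr\{d(T_n,T_k)>\eta\}\le e^{-\lambda n}$ whenever $n$ is large and $(1-\varepsilon)n\le k\le n$.*

Conditions (C) and (S) involve no rate of convergence. Condition (R) is a superexponential version of the condition of Anscombe (1952), and expresses robustness in the spirit of Hampel (1971). It holds trivially for functionals that are uniformly continuous in total variation. For all such functionals, therefore, admissibility is equivalent to two weak laws of large numbers. A connection between robustness and large deviations was already pointed out in Remark 6.3 of Groeneboom et al. (1979).

The necessity part uses the compactness of the sets $G_c$. For compact $M$ this is just lower semicontinuity of the rate function. We make no claim about pairs that satisfy (1.2) without it.

The main tool is Lemma 2.3: an event of probability at least $e^{-\lambda n}$ is almost realized inside a *typical* sample of size $Ln$, with $L$ independent of $n$. This is a product space version of one step of the spread lemma of Alweiss, Lovett, Wu and Zhang (2021) and Frankston, Kahn, Narayanan and Park (2021). We prove it by the planting argument of Mossel, Niles-Weed, Sun and Zadik (2022). Lemmas 2.1 and 2.2 are a local form of the usual method of exponential approximation; cf. Dembo and Zeitouni (1998, Section 4.2).

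Section 3 contains the main theorem. It also sharpens (1.1) for individual sets, replacing the $\tau$-closure by a smaller set and the $\tau$-interior by a larger one. Section 4 shows that for quasi-convex statistics (R) alone implies admissibility for a suitable $\Phi$. Section 5 treats subadditive statistics. The large deviation theorems of Seppäläinen and Yukich (2001) for Euclidean functionals rest on near additivity, whereas here symmetry and a one-sided inequality take its place.

## 2. Preliminaries.

All partitions are finite and measurable. For a partition $\mathcal P$ put

$$\|Q-R\|_{\mathcal P}=\sum_{B\in\mathcal P}(Q(B)-R(B))^+=\tfrac12\sum_{B\in\mathcal P}|Q(B)-R(B)|.$$

This increases under refinement, and its supremum is the total variation distance $\|Q-R\|$. By a *neighborhood* of $Q$ in $\Lambda$ we mean a set $V(Q,\mathcal P,\delta)=\{R:\|R-Q\|_{\mathcal P}<\delta\}$. These sets are convex and open, and they form a local base for $\tau$. If $y$ is a subsample of $x$ and $|y|\ge(1-\varepsilon)|x|$, then $\|\hat P_y-\hat P_x\|\le\varepsilon$.

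Let $Q\in\Gamma$ have density $q$, and let $a>K(Q,P)$. For measurable $A_n\subset S^n$ the law of large numbers gives

$$Q^n(A_n)\le e^{an}P^n(A_n)+Q^n\Big\{\sum\log q(x_i)>an\Big\}=e^{an}P^n(A_n)+o(1).$$

Hence, for every $\lambda>K(Q,P)$,

$$P^n(A_n)=O(e^{-\lambda n})\ \Rightarrow\ Q^n(A_n)\to0,\tag{2.1}$$

$$Q^n(A_n)\to1\ \Rightarrow\ P^n(A_n)>e^{-\lambda n}\ \text{ for large }n.\tag{2.2}$$

Call a set $\mathcal A$ of samples *thin at* $Q$ if for every $\lambda>0$ there is a neighborhood $V$ of $Q$ such that

$$\Pr\{X^n\in\mathcal A,\ \hat P_n\in V\}\le e^{-\lambda n}\quad\text{for large }n.$$

Subsets and finite unions of sets thin at $Q$ are thin at $Q$.

**LEMMA 2.1.** (a) *If $\mathcal A$ is thin at each point of $\Gamma_c$, then $\limsup n^{-1}\log\Pr\{X^n\in\mathcal A\}\le-c$.*

(b) *If the complement of $\mathcal A$ is thin at $Q\in\Gamma$, then there are measurable $A_n\subset\mathcal A\cap S^n$ with $Q^n(A_n)\to1$, and $\liminf n^{-1}\log\Pr\{X^n\in\mathcal A\}\ge-K(Q,P)$.*

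PROOF. (a) For each $Q\in\Gamma_c$ take the neighborhood belonging to $\lambda=c+1$. Finitely many of these, say $V_1,\dots,V_r$, cover $\Gamma_c$. The complement $H$ of their union is closed and $K(H,P)\ge c$. For large $n$,

$$\Pr\{X^n\in\mathcal A\}\le\Pr\{\hat P_n\in H\}+re^{-(c+1)n},$$

and (1.1) applies to $H$.

(b) Take $\lambda>K(Q,P)$ and the corresponding $V$. The set $\{x\in S^n:x\notin\mathcal A,\ \hat P_x\in V\}$ lies in a measurable set $N_n$ with $P^n(N_n)=O(e^{-\lambda n})$. Put $A_n=\{x\in S^n:\hat P_x\in V\}\setminus N_n$. Then $Q^n(A_n)\to1$ by (2.1), and (2.2) gives the lower bound. □

**LEMMA 2.2.** *The pair $(T,\Phi)$ is admissible iff*

**(L)** *for each $Q\in\Gamma$ and $\eta>0$ the set $\{x:d(T(x),\Phi(Q))>\eta\}$ is thin at $Q$.*

*In that case (C) holds and $\Phi$ is $\tau$-continuous on each $\Gamma_c$.*

PROOF. Assume (L). Lemma 2.1(b) gives (C).

Fix $Q\in\Gamma_c$, $\eta>0$ and $\lambda>c$, and let $V$ be the neighborhood provided by (L). If $R\in V\cap\Gamma_c$, then $R^n\{\hat P_n\in V\}\to1$. By (2.1) it follows that $R^n\{d(T_n,\Phi(Q))\le\eta\}\to1$, and so $d(\Phi(R),\Phi(Q))\le\eta$ by (C). Thus $\Phi$ is continuous on $\Gamma_c$, and $G_c$ is compact.

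For every open set $U\ni(Q,\Phi(Q))$, the set $\{x:(\hat P_x,T(x))\notin U\}$ is thin at $Q$. Taking $U=\operatorname{int}\Omega$ in Lemma 2.1(b) gives the lower bound in (1.2). Taking for $U$ the complement of $\operatorname{cl}\Omega$, and $c<I(\operatorname{cl}\Omega)$ in Lemma 2.1(a), gives the upper bound.

Conversely, let $(T,\Phi)$ be admissible. The projection $G_c\to\Gamma_c$ is a continuous bijection from a compact space onto a Hausdorff space. Hence $\Phi$ is continuous on $\Gamma_c$. Given $Q,\eta,\lambda$, take $c>\max\{\lambda,K(Q,P)\}$. By continuity there are $\mathcal P$ and $\delta$ for which the closed set

$$\{(R,u):\|R-Q\|_{\mathcal P}\le\delta,\ d(u,\Phi(Q))\ge\eta\}$$

misses $G_c$. The upper bound in (1.2) for this set yields (L). □

Call a sample $x$ *$(\varepsilon,\eta)$-stable* if $d(T(x),T(y))\le\eta$ for every subsample $y$ with $|y|\ge(1-\varepsilon)|x|$. Since $T$ is symmetric and $X^n$ has fewer than $2^n$ subsamples, (R) is equivalent to the following statement: for all $\eta,\lambda>0$ there is an $\varepsilon\in(0,\frac12]$ with

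$$\Pr\{X^n\text{ is not }(\varepsilon,\eta)\text{-stable}\}\le e^{-\lambda n}\quad\text{for large }n.\tag{2.3}$$

The next lemma passes from exponentially rare events to typical ones.

**LEMMA 2.3.** *Let $0<\varepsilon<1$ and $\lambda>0$, and let the positive integer $L$ satisfy $L^\varepsilon\ge2e^{\lambda+1}$. Let $A\subset S^n$ be measurable and permutation invariant, with $P^n(A)\ge e^{-\lambda n}$. Then, outside a measurable set of probability at most $e^{-n}$, the sample $X^{Ln}$ has a subsample of size greater than $(1-\varepsilon)n$ which is also a subsample of a member of $A$.*

PROOF. Let $Z=(Y,X^{Ln})$, where $Y$ has distribution $P^n$ and is independent of $X^{Ln}$. Let $\varphi(Z)$ be the proportion of the $n$-element sets $J\subset\{1,\dots,(L+1)n\}$ for which $(Z_j)_{j\in J}\in A$. Put $\beta=2^nL^{-\varepsilon n}\le e^{-(\lambda+1)n}$. The coordinates of $Z$ are exchangeable and $\varphi$ is symmetric, so averaging over $J$ gives

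$$\Pr\{Y\in A,\ \varphi(Z)\le\beta\}=E\big[\varphi(Z)1\{\varphi(Z)\le\beta\}\big]\le\beta.$$

Let $N$ be the set of $w\in S^{Ln}$ such that $\varphi(y,w)\le\beta$ for $P^n$-almost all $y\in A$. By Fubini's theorem $N$ is measurable and $P^n(A)P^{Ln}(N)\le\beta$. Thus $P^{Ln}(N)\le e^{-n}$.

If $w\notin N$, then $\varphi(y,w)>\beta$ for some $y$. With $s=\lceil\varepsilon n\rceil$, the proportion of sets $J$ containing at least $\varepsilon n$ of the first $n$ indices is at most $\binom ns(L+1)^{-s}\le\beta$. Hence some $J$ selects a member of $A$ from $(y,w)$ while using fewer than $\varepsilon n$ terms of $y$. Its remaining terms form the required subsample of $w$. □

## 3. Basic results.

**THEOREM 3.1.** *Let $T$ be a statistic with values in a metric space $M$, and let $\Phi:\Gamma\to M$. Then $(T,\Phi)$ is admissible iff (C), (S) and (R) hold.*

PROOF. *Sufficiency.* We verify (L). Fix $Q\in\Gamma$, $\eta>0$ and $\lambda>K(Q,P)$. Choose, in this order:

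(i) $\varepsilon\le\frac12$ satisfying (2.3);

(ii) $L$ as in Lemma 2.3 for $\varepsilon/4$ and $\lambda$;

(iii) a partition $\mathcal P$ as in (S) for $\eta$ and $\gamma=1/(2L)$.

Put $V=V(Q,\mathcal P,\varepsilon/4)$. Among the $(\varepsilon,\eta)$-stable samples $x\in S^n$ with $\hat P_x\in V$, let $A_n$ consist of those with $d(T(x),\Phi(Q))\le\eta$, and $A'_n$ of those with $d(T(x),\Phi(Q))>4\eta$.

By (C), (2.3) and (2.1) we have $Q^n(A_n)\to1$. Hence $P^n(A_n)\ge e^{-\lambda n}$ for large $n$.

Suppose that also $P^n(A'_n)\ge e^{-\lambda n}$ for infinitely many $n$. For large such $n$, some $w\in S^{Ln}$ has the property in (S) and satisfies the conclusion of Lemma 2.3 for both $A_n$ and $A'_n$. So there are $x\in A_n$ and $x'\in A'_n$ with subsamples $y$ and $y'$, of sizes greater than $(1-\varepsilon/4)n$, which are also subsamples of $w$.

Write $N_x(B)$ for the number of terms of $x$ in $B$. Since $\hat P_x,\hat P_{x'}\in V$,

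$$\sum_{B\in\mathcal P}\min\{N_x(B),N_{x'}(B)\}=n\big(1-\|\hat P_x-\hat P_{x'}\|_{\mathcal P}\big)>(1-\varepsilon/2)n.$$

Passing from $x,x'$ to $y,y'$ removes fewer than $\varepsilon n/2$ terms in all. Therefore

$$\sum_{B\in\mathcal P}\min\{N_y(B),N_{y'}(B)\}>(1-\varepsilon)n.$$

Thus $y$ and $y'$ have subsamples $z$ and $z'$ with identical cell counts and size greater than $(1-\varepsilon)n\ge\gamma Ln$. Both are subsamples of $w$, so $d(T(z),T(z'))\le\eta$. Stability gives $d(T(x),T(z))\le\eta$ and $d(T(x'),T(z'))\le\eta$. It follows that $d(T(x'),\Phi(Q))\le4\eta$, contradicting $x'\in A'_n$.

Hence $P^n(A'_n)<e^{-\lambda n}$ for large $n$, and then by (2.3)

$$\Pr\{\hat P_n\in V,\ d(T_n,\Phi(Q))>4\eta\}\le2e^{-\lambda n}.\tag{3.1}$$

As $\eta$ is arbitrarily small and $\lambda$ arbitrarily large, (L) follows.

*Necessity.* By Lemma 2.2, (L) and (C) hold. Fix $\eta,\lambda>0$. By (L) and compactness, $\Gamma_{\lambda+1}$ is covered by finitely many sets $V_i=V(Q_i,\mathcal P_i,\delta_i)$, with $Q_i\in\Gamma_{\lambda+1}$, such that the doubled sets $V'_i=V(Q_i,\mathcal P_i,2\delta_i)$ satisfy

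$$\Pr\{\hat P_n\in V'_i,\ d(T_n,\Phi(Q_i))>\eta/2\}\le e^{-(\lambda+1)n}\quad\text{for large }n.$$

Let $\mathcal P$ refine all $\mathcal P_i$, and put $\delta=\min\delta_i$. Call $x$ *exceptional* if $\hat P_x\notin\bigcup V_i$, or if for some $i$ both $\hat P_x\in V'_i$ and $d(T(x),\Phi(Q_i))>\eta/2$. For nonexceptional $x,y$ of any sizes,

$$\|\hat P_x-\hat P_y\|_{\mathcal P}\le\delta\ \Rightarrow\ d(T(x),T(y))\le\eta,\tag{3.2}$$

because $\hat P_x$ and $\hat P_y$ then lie in a common $V'_i$.

By (1.1), $X^n$ is exceptional with probability at most $e^{-\lambda n}$ for large $n$. So for each $\gamma\in(0,1)$ and large $n$,

$$\Pr\{X^n\text{ has an exceptional subsample of size}\ge\gamma n\}\le2^ne^{-\lambda\gamma n}.\tag{3.3}$$

With $\lambda=1/\gamma$, (3.2) and (3.3) give (S). With $\gamma=\frac12$ and $\varepsilon=\min\{\delta,\frac12\}$, they show that $X^n$ is $(\varepsilon,\eta)$-stable except with probability at most $2^ne^{-\lambda n/2}$. Since $\lambda$ is arbitrary, (R) follows. □

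**REMARK 3.1.** Two of the conditions can be relaxed in the sufficiency part. First, the probability in (S) need only stay bounded away from zero.

Second, let $M$ be complete and assume (S) and (R). If $T_n$ converges in probability to a constant under every pm whose $P$-density takes finitely many values, then (C) holds for some $\Phi$. To see this, make the choices (i)–(iii), and let $Q'$ have density $Q(B)/P(B)$ on each cell $B\in\mathcal P$ with $P(B)>0$. Then $Q'\in V$ and $K(Q',P)\le K(Q,P)$. Using $Q'$ to bound $P^n(A_n)$ from below, we obtain (3.1) with the limit $u_\eta$ of $T_n$ under $Q'$ in place of $\Phi(Q)$. By (2.1), $Q^n\{d(T_n,u_\eta)\le4\eta\}\to1$. Hence $u_\eta$ is Cauchy as $\eta\to0$, and its limit serves as $\Phi(Q)$.

We now return to topologies on $\Lambda$. A *functional* will mean a map $F$ from $\Lambda$ to a metric space such that $x\mapsto F(\hat P_x)$ is a statistic. The three conditions for $F$ refer to this statistic and to $\Phi=F|_\Gamma$.

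**COROLLARY 3.1.** *Let $\sigma$ be the topology generated by $\tau$ and an arbitrary family of functionals. The following are equivalent:*

(a) *each $\Gamma_c$ is compact in $\sigma$, and (1.1) holds for all $\Omega$ with $\sigma$ in place of $\tau$;*

(b) *each functional of the family satisfies (C), (S) and (R).*

*In that case $n^{-1}\log\Pr\{\hat P_n\in\Omega\}\to-K(\Omega,P)$ whenever $K(\operatorname{int}_\sigma\Omega,P)=K(\operatorname{cl}_\sigma\Omega,P)$. The family of all functionals satisfying the three conditions generates the finest topology of this kind with property (a).*

PROOF. Assume (a), and let $F$ belong to the family. The map $Q\mapsto(Q,F(Q))$ is continuous for $\sigma$. So $G_c$ is compact, and (1.2) follows by taking preimages. Theorem 3.1 gives (b).

Assume (b). By Theorem 3.1 and Lemma 2.2, $\sigma$ and $\tau$ coincide on $\Gamma_c$, which is therefore compact in $\sigma$. If $U$ is open in $\sigma$ and $Q\in U\cap\Gamma$, then $\{x:\hat P_x\notin U\}$ lies in a finite union of sets thin at $Q$. Lemma 2.1 gives both bounds. □

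**REMARK 3.2.** Let $(T,\Phi)$ be admissible with $M=[-\infty,\infty]$, and put $\kappa(t)=\inf\{K(Q,P):Q\in\Gamma,\ \Phi(Q)\ge t\}$. Compactness of the sets $G_c$ makes $\kappa$ left continuous on $\mathbb R$. If $\kappa$ is right continuous at $r$ and $u_n\to0$, then (1.2) gives

$$\lim n^{-1}\log\Pr\{T_n\ge r+u_n\}=-\kappa(r).$$

This is the conclusion of Theorem 3.2 of Groeneboom et al. (1979). Their assumption of $\tau$-continuity is the special case in which the events occurring in (L) are empty.

**EXAMPLE 3.1.** None of the three conditions follows from the other two.

(a) The deterministic statistic $T_n=\sin\log n$ satisfies (S) and (R), but satisfies (C) for no $\Phi$.

(b) Let $T_n$ be the sample mean and $P$ the standard exponential distribution. Each $Q\in\Gamma$ has a finite mean, so (C) holds. For (S), take a step function $g$ with $\int|s-g(s)|\,dP(s)<\gamma\eta/2$, and partition $S$ into its level sets. With probability tending to one, $\sum_{i\le n}|X_i-g(X_i)|<\gamma\eta n/2$, which gives (S). But

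$$\Pr\{T_n-T_{n-1}>1\}\ge\Pr\{X_n>n+2,\ T_{n-1}\le2\}\ge\tfrac12e^{-n-2},$$

so (R) fails.

(c) Let $P$ be Lebesgue measure on $[0,1]$, and let $f_j(s)$ be the $(j+1)$th binary digit of $s$. Define $f_t$ for real $t\ge0$ by linear interpolation, and put $T_n=\int f_{\log n}\,d\hat P_n$. The functions $f_j-\frac12$ are bounded and orthogonal, so $\int f_j\,dQ\to\frac12$ for all $Q\ll P$. Thus (C) holds with $\Phi\equiv\frac12$. Also $|T_n-T_k|\le\varepsilon-\log(1-\varepsilon)$ for $(1-\varepsilon)n\le k\le n$, so (R) holds. Yet $\Pr\{T_n=1\}\ge4^{-n}$, while $I(\Lambda\times\{1\})=\infty$. Hence (1.2) fails, and so does (S).

Lemma 2.3 also improves (1.1) for a single set $\Omega\subset\Lambda$. Let $\operatorname{cl}_P\Omega$ be the set of pms $Q$ with the following property. For each $\varepsilon>0$ there is a $\gamma>0$ such that, for every neighborhood $V$ of $Q$, the inner probability of the event

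$$\{X^n\text{ has a subsample }y\text{ with }|y|\ge\gamma n\text{ and }\|\hat P_y-R\|\le\varepsilon\text{ for some }R\in\Omega\cap V\}$$

has upper limit one. Put $\operatorname{int}_P\Omega=\Lambda\setminus\operatorname{cl}_P(\Lambda\setminus\Omega)$. The event is empty if $\Omega\cap V=\varnothing$, and therefore

$$\operatorname{cl}_P\Omega\subset\operatorname{cl}_\tau\Omega,\qquad\operatorname{int}_P\Omega\supset\operatorname{int}_\tau\Omega.$$

**THEOREM 3.2.** *Let the events $\{\hat P_n\in\Omega\}$ be measurable. Then (1.1) holds with $\operatorname{int}_P\Omega$ and $\operatorname{cl}_P\Omega$ in place of $\operatorname{int}_\tau\Omega$ and $\operatorname{cl}_\tau\Omega$.*

PROOF. Suppose $\mathcal A=\{x:\hat P_x\in\Omega\}$ is not thin at $Q$. Then there is a $\lambda$ such that, for every neighborhood $V$ of $Q$, $\Pr\{\hat P_n\in\Omega\cap V\}>e^{-\lambda n}$ for infinitely many $n$.

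Given $\varepsilon\le\frac12$, take $L$ from Lemma 2.3 and put $\gamma=1/(2L)$. Neither depends on $V$. Applying that lemma to $\{x\in S^n:\hat P_x\in\Omega\cap V\}$ for these $n$ shows that $Q\in\operatorname{cl}_P\Omega$.

Hence $\mathcal A$ is thin at each point outside $\operatorname{cl}_P\Omega$. By the same argument its complement is thin at each point of $\operatorname{int}_P\Omega$. Lemma 2.1 completes the proof. □

**REMARK 3.3.** The argument has a converse, up to an arbitrarily small enlargement in total variation. Let $Q\in\operatorname{cl}_P\Omega$, and let $\gamma$ correspond to $\varepsilon$. A union bound over subsamples shows that, for every $V$ and infinitely many $n$, $\hat P_n$ is within distance $\varepsilon$ of $\Omega\cap V$ with outer probability at least $4^{-n/\gamma}$.

For an example, consider the open convex set given after Corollary 3.1 of Groeneboom et al. (1979), for which the outer terms of (1.1) differ. Its complement contains only pms without point masses. So $\operatorname{int}_P\Omega=\Lambda$, and Theorem 3.2 gives the correct limit $0$.

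## 4. Quasi-convex functions of empirical probability measures.

Write $x\cup y$ for the concatenation of two samples. This section concerns statistics with values in $[-\infty,\infty]$, metrized by $|\arctan u-\arctan v|$, such that

$$T(x\cup y)\le\max\{T(x),T(y)\}.\tag{4.1}$$

Every quasi-convex function of the empirical pm satisfies (4.1). We shall see that for these statistics (C) and (S) follow from (R).

For measurable $A\subset S^k$ with $P^k(A)>0$, define the pm $\nu_A(B)=E[\hat P_k(B)\mid X^k\in A]$. Note that $\nu_A\ll P$. The next lemma cuts a large sample into pieces of prescribed kinds. Rounding a fractional packing by means of a partition is a familiar idea in graph theory; see Haxell and Rödl (2001) and Hladký, Hu and Piguet (2021).

**LEMMA 4.1.** *Let $\nu=\sum_{i=1}^r\alpha_i\nu_{A_i}$ be a convex combination, with $A_i\subset S^{k_i}$, and let $0<\theta<1$ and $\lambda>0$. There is a partition $\mathcal P$ such that the following holds for large $n$, outside a measurable set of probability at most $e^{-\lambda n}$. The sample $X^n$ has disjoint subsamples $y_1,\dots,y_s$, each $y_l$ being a subsample of some $z_l\in\bigcup A_i$, with*

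$$\sum|z_l|\le n,\qquad\sum|y_l|\ge\big(1-3\theta-\|\hat P_n-\nu\|_{\mathcal P}\big)n.$$

PROOF. Put $k=\max k_i$ and $\mu_i=P^{k_i}(\,\cdot\mid A_i)$. Choose $\beta\in(0,1)$ with $2\beta^{\theta/k}\le e^{-\lambda}$. By a *box* we mean a product of cells. Choose $\mathcal P$ and unions of boxes $D_i$ such that

$$P^{k_i}(A_i\triangle D_i)\le\beta\theta P^{k_i}(A_i),\qquad i=1,\dots,r.$$

Call a box $b\subset S^{k_i}$ *good for* $i$ if $P^{k_i}(b)>0$ and $P^{k_i}(A_i\mid b)\ge1-\beta$. Every other box satisfies $P^{k_i}(b)\le P^{k_i}(b\setminus A_i)/\beta$. So the part of $A_i$ outside the good boxes has measure at most

$$P^{k_i}(A_i\setminus D_i)+P^{k_i}(D_i\setminus A_i)/\beta\le\theta P^{k_i}(A_i).$$

Thus the good boxes have total $\mu_i$-mass at least $1-\theta$.

For each $i$ and each box $b$ good for $i$, set up $\lfloor n\alpha_i\mu_i(b)/k_i\rfloor$ *frames*. Each has $k_i$ places, labelled by the cells whose product is $b$. By the definition of $\nu$, at most $n\nu(B)$ places carry the label $B$. The total number of places is at most $n$, and for large $n$ it is at least $(1-2\theta)n$.

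Put the observations falling in $B$, in order of their indices, into the places labelled $B$, until either runs out. Fill any remaining places with independent auxiliary variables having distribution $P(\,\cdot\mid B)$. The number of auxiliary variables used is at most

$$n\sum_B(\nu(B)-\hat P_n(B))^+=n\|\hat P_n-\nu\|_{\mathcal P}.$$

Condition on the cells containing $X_1,\dots,X_n$. The contents of the frames are then independent, and a frame belonging to $(i,b)$ has distribution $P^{k_i}(\,\cdot\mid b)$. It fails to lie in $A_i$ with probability at most $\beta$. There are at most $n$ frames, so the probability that at least $\theta n/k$ of them fail is at most $2^n\beta^{\theta n/k}\le e^{-\lambda n}$.

If fewer fail, let the $z_l$ be the contents of the successful frames that contain an original observation, and let $y_l$ consist of the original observations in $z_l$. The failed frames have at most $\theta n$ places, so both inequalities hold. As exceptional set we take the values of $X^n$ given which at least $\theta n/k$ frames fail almost surely. □

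**THEOREM 4.1.** *Let the statistic $T$, with values in $[-\infty,\infty]$, satisfy (4.1). There is a map $\Phi$ for which $(T,\Phi)$ is admissible iff (R) holds. In that case $\Phi(Q)$ is the limit in probability of $T_n$ under $Q\in\Gamma$.*

PROOF. Necessity and the last assertion are contained in Theorem 3.1.

Assume (R). Replacing $T$ by $\frac12+\pi^{-1}\arctan T$, we may suppose that $M=[0,1]$ with the usual metric. For $Q\in\Gamma$ put

$$\Phi(Q)=\inf\{t:\ \{x:T(x)\le t\}\text{ is not thin at }Q\}.$$

By (2.2) the set of all samples is not thin at $Q$, so $\Phi(Q)\in[0,1]$. Fix $\eta>0$. By definition $\{T\le\Phi(Q)-\eta\}$ is thin at $Q$. To prove (L), it remains to show that $\{T>\Phi(Q)+3\eta\}$ is thin at $Q$.

Let $t=\Phi(Q)+\eta$. Since $\{T\le t\}$ is not thin at $Q$, every sufficiently large $\lambda$ has the following property: for each neighborhood $V$ of $Q$,

$$\Pr\{T_k\le t,\ \hat P_k\in V\}>e^{-\lambda k}\quad\text{for infinitely many }k.\tag{4.2}$$

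Fix such a $\lambda$ and choose $\varepsilon\le\frac12$ satisfying (2.3). Let $\mathcal N$ be the set of all $\nu_A$, where $k$ is arbitrary and $A\subset S^k$ has positive probability and consists of $(\varepsilon,\eta)$-stable samples with $T\le t$.

By (4.2) and (2.3), for every $V$ there is such an $A$ all of whose members have their empirical pm in $V$. Then $\nu_A\in V$ by convexity. Hence $Q\in\operatorname{cl}_\tau\mathcal N$.

It follows that $Q$ lies in the total variation closure of the convex hull of $\mathcal N$. Otherwise the Hahn–Banach theorem in $L^1(P)$ would give a bounded measurable $g$ with $\int g\,dQ>\sup_{\nu\in\mathcal N}\int g\,d\nu$. This is impossible, because $R\mapsto\int g\,dR$ is $\tau$-continuous.

Put $\theta=\varepsilon^2/10$, and choose a convex combination $\nu$ of members of $\mathcal N$ with $\|\nu-Q\|<\theta$. Take $\mathcal P$ from Lemma 4.1 and let $V=V(Q,\mathcal P,\theta)$. Suppose that $\hat P_n\in V$, that $X^n$ is $(\varepsilon,\eta)$-stable, and that the conclusion of Lemma 4.1 holds. Then

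$$\sum|y_l|\ge(1-5\theta)n,\qquad\sum(|z_l|-|y_l|)\le5\theta n.$$

Discard the $y_l$ with $|y_l|<(1-\varepsilon)|z_l|$. Their total size is at most $5\theta n/\varepsilon$. The others have total size at least $(1-10\theta/\varepsilon)n=(1-\varepsilon)n$, and each satisfies $T(y_l)\le t+\eta$ by stability of $z_l$. By (4.1) the same bound holds for their concatenation. Stability of $X^n$ now gives $T_n\le t+2\eta$. Therefore

$$\Pr\{\hat P_n\in V,\ T_n>\Phi(Q)+3\eta\}\le2e^{-\lambda n}\quad\text{for large }n.$$

This proves (L), and Lemma 2.2 applies. □

If $T_n=F(\hat P_n)$, the map $\Phi$ may differ from $F|_\Gamma$. For instance, if $P$ is Lebesgue measure on $[0,1]$ and $F(Q)=\|Q-P\|$, then $\Phi\equiv1$. This is why (C) reappears in the next result.

**COROLLARY 4.1.** *Let $\rho$ be a metric on a convex set of pms containing $\Gamma$ and all empirical pms. Suppose that its closed balls are convex and that $T(x)=\hat P_x$ is a statistic for $\rho$. Put $\Phi(Q)=Q$. Then $(T,\Phi)$ is admissible iff (C) and (R) hold.*

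PROOF. Only sufficiency needs proof. Fix $Q\in\Gamma$. The statistic $x\mapsto\rho(\hat P_x,Q)$ satisfies (4.1) and (R). By Theorem 4.1 it is admissible, and by (C) its limit under $Q$ is $0$. Hence $\{x:\rho(\hat P_x,Q)>\eta\}$ is thin at $Q$ for every $\eta>0$. This is (L) for $(T,\Phi)$. □

The supremum metrics of Wu (1994) and the Wasserstein metrics have convex balls. So for these metrics (S) is redundant for a single reason, and the conditions found by Wu (1994) and by Wang, Wang and Wu (2010) are explicit forms of (C) and (R).

## 5. Subadditive statistics.

Let $W$ be a real-valued statistic, with $W(\varnothing)=0$ by convention, and suppose that

$$W(x\cup y)\le W(x)+W(y).\tag{5.1}$$

Examples are the number of bins needed to pack the observations, and the chromatic number of the graph that a measurable symmetric relation induces on them.

**THEOREM 5.1.** *Assume (5.1), and let $T(x)=W(x)/|x|$, with $M=\mathbb R$.*

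(a) *Suppose that $|W(x\cup s)-W(x)|\le f(s)$ for all $s\in S$ and all $x$, including $x=\varnothing$, where $\int e^{af}dP<\infty$ for every $a>0$. Then $(T,\Phi)$ is admissible, with*

$$\Phi(Q)=\inf_n\ n^{-1}\int W\,dQ^n.$$

(b) *Suppose that $W(x\cup s)\ge W(x)$ for all such $x$ and $s$. Then $(T,\Phi)$ is admissible for some $\Phi:\Gamma\to\mathbb R$ iff $Ee^{aW(X_1)}<\infty$ for every $a>0$.*

PROOF. (a) Inequality (5.1) implies (4.1). If $\varepsilon\le\frac12$ and $(1-\varepsilon)n\le k\le n$, then

$$n|T_n-T_k|\le\sum_{k<i\le n}f(X_i)+2\varepsilon\sum_{i\le k}f(X_i).$$

With $\psi(a)=\log\int e^{af}dP$, Markov's inequality gives

$$\Pr\{|T_n-T_k|>\eta\}\le\exp\{-n(a\eta-\varepsilon\psi(a)-\psi(2\varepsilon a))\}.$$

Taking $a=(\lambda+1)/\eta$ and then $\varepsilon$ small proves (R). Theorem 4.1 now gives admissibility in $[-\infty,\infty]$.

For $Q\in\Gamma$ we have $\int f\,dQ\le K(Q,P)+\psi(1)<\infty$. Since $|T_n|\le\int f\,d\hat P_n$, the $T_n$ are uniformly integrable under $Q$. So $\Phi(Q)$ is finite and equals $\lim n^{-1}\int W\,dQ^n$, which is the infimum by subadditivity. As $\Phi$ is finite, (L) holds in the usual metric as well.

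(b) Here $0\le W(x\cup s)-W(x)\le W(s)$, so sufficiency follows from (a).

Conversely, let $(T,\Phi)$ be admissible and put $c=\Phi(P)+2$. By (C), $c\ge2$. Given $\lambda$, take $V=V(P,\mathcal P,\delta)$ from (L) with $Q=P$ and $\eta=1$. For large $n$, the independent events $\{W(X_n)\ge cn\}$ and $\{\|\hat P_{n-1}-P\|_{\mathcal P}<\delta/2\}$ together imply $\hat P_n\in V$ and $T_n\ge c$. The second event has probability tending to one. Hence $\Pr\{W(X_1)\ge cn\}\le2e^{-\lambda n}$ for large $n$. Since $\lambda$ is arbitrary, all exponential moments are finite. □

Our last example shows that these statistics need not be $\tau$-continuous, even after modification on null sets.

**EXAMPLE 5.1.** Let $P$ be Lebesgue measure on $\mathbb R/\mathbb Z$, and let $C=-C$ be a closed nowhere dense set of positive measure. Join two observations if their difference lies in $C$. Let $W$ be the number of observations left unmatched by a maximum matching. Theorem 5.1(a) applies with $f=1$.

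The set $A=\{(s,s'):s-s'\in C\}$ has $\nu_A=P$. By Lemma 4.1, with probability tending to one, at most $4\theta n$ observations lie outside the $y_l$ and at most $4\theta n$ of the $y_l$ are incomplete pairs. So $T_n\le8\theta$ with probability tending to one, and $\Phi(P)=0$.

On the other hand, let $B$ and $B'$ have positive measure. The continuous function $t\mapsto P(B\cap(B'+t))$ is not identically zero, so it is positive at some $t\notin C$. Choose an arc $J$, shorter than the distance from $t$ to $C$, with $P(B\cap(B'+t)\cap J)>0$. Then $B\cap J$ and $B'\cap(J-t)$ have positive measure, and no point of one is joined to a point of the other.

Now prescribe a cell of positive measure for each of $X_1,\dots,X_n$, and shrink these sets in this way for each pair of indices in turn. It follows that, given the prescribed cells, the graph has no edges with positive probability. Thus $\Pr\{\hat P_n\in V,\ T_n=1\}>0$ for every neighborhood $V$ of $P$ and all large $n$. Since $T_n\to0$ in probability, no functional $F$ that is $\tau$-continuous at $P$ satisfies $T_n=F(\hat P_n)$ almost surely for all $n$.
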